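# Nucleation and Growth in Online Decomposition of Network Slice Requirements: Regret Lower Bounds under End-to-End Admission Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kobayashi et al. learn to split the end-to-end (E2E) requirements of a network slice among several domains. Their controller records whether all domains accepted, and it sees resource demands only if they did. We ask how many requests every policy with this feedback must lose. Requests are i.i.d. uniform on $[0,1]^m$, decompositions have $k$ degrees of freedom, and budgets are slack. Each request has a feasible set of thickness at least $\varepsilon$, which is $\nu$-Hölder in the request with length scale $\ell$. For $\nu=1$, $k\ge m+2$, and small $\varepsilon$, the minimax regret over $T$ rounds is
$$\Theta\Big(\min\big\{T,\ \varepsilon^{-k}+\ell^{-m}\varepsilon^{-m-k/(m+1)}\big\}\Big).$$
In the same setting with $\ell=1$, one logged admission lowers $\varepsilon^{-k}$ to $\varepsilon^{-(m+1)}$, and no further. More generally, we determine the rate for every $\nu\le1$. It changes phase at $\nu k=m$ and $\nu k=m+1$. Our bounds match up to polylogarithmic factors at these two values and up to constants elsewhere. The main step limits how fast any adaptive policy can spread admissions through the request space. The lower bound holds on instances that satisfy all assumptions of Kobayashi et al.

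## I. Introduction

### A. Background

In hierarchical slice management, an E2E controller divides each network slice request (NSR) into requirements for the access, transport, and core domains. The slice is admitted only if every domain can meet its share. Kobayashi et al. [1] call the choice of shares the NSR decomposition problem (NSR-DP) and solve it with contextual constrained kernel bandits (CCKB).

**Admission Feedback:** In their history model, every rejection produces the same all-zero observation. It does not say which domain refused, or by how much. An admission returns a whole demand vector. Their regret bound treats the admission probability as a generic smooth function of the request and the decomposition.

### B. Research Objective and Challenges

**Research Objective:** Admission often has more structure than smoothness. Each request has a feasible set of decompositions, and this set moves gradually as the request changes. We determine how far this structure can reduce regret.

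**Challenges:** A lower bound must handle two effects.

*(C1) Admissions help other requests.* An admitted decomposition is a good guess for nearby requests, and a weaker guess for distant ones. Splitting the request space into independent subproblems therefore does not give the right rate.

*(C2) Rejections accumulate information.* Each rejection excludes an adaptively chosen set of instances, so the posterior has no product form.

### C. Our Results

The rate has a simple explanation. Divide the request space into cells on which the feasible set barely moves, and let one unit of time bring one request per cell. A blind guess succeeds with probability about $\varepsilon^k$. Each such success starts a region of solved cells, whose radius grows by about one cell per unit of time. These regions fill the space at the time $\rho$ for which $\varepsilon^k\rho^{m+1}\approx1$. We prove that, when $\nu k>m+1$, no policy is faster by more than a constant factor.

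The contributions are as follows.

- **Lower Bound:** Theorem 1 applies to every policy and every smoothness order $\nu>0$, with or without a log of past admissions. A multiscale prior and a path count address (C1). A censored copy of the run addresses (C2).
- **Matching Policies:** With slack budgets and $\nu\le1$, Theorem 2 attains the bound up to constants, except for logarithmic factors at the two critical values. Theorem 3 attains it for a range of $\nu>1$ when there is no log.
- **Role of the Model:** For $\nu\le1$, Proposition 1 shows how the rate changes if only smoothness is used, if arrivals are arbitrary, or if the domain-level verdicts are recorded.

### D. Paper Organization and Major Symbols

Sec. II discusses earlier work, and Sec. III gives the model. Secs. IV and V state the lower and upper bounds, and Sec. VI compares variants. The appendices contain the proofs.

**Table I. Major symbols**

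| Symbol | Meaning |
|---|---|
| $m$, $k$ | Dimensions of requests and decompositions |
| $\varepsilon$, $\nu$, $\ell$ | Margin, smoothness order, and length scale |
| $n$ | Number of logged admissions |
| $h=\ell\varepsilon^{1/\nu}$ | Distance over which a feasible set can move by $\varepsilon$ (for $\nu\le1$) |
| $N=1/h$, $R=\ell/h$ | Side of the request space and length scale, in units of $h$ |
| $\kappa=\nu k$ | Decay exponent, so that $R^{\kappa}=\varepsilon^{-k}$ |

## II. Related Work

### A. Online Learning

**(i) Smooth bandits.** The analysis in [1] gives upper bounds only. Lower bounds for Lipschitz contextual bandits [2] and kernel bandits [3] hide a bump in each independent subproblem. We use that method for Lemma 3. Failure-aware optimization [4] also loses observations on failed trials, and safe exploration [5] also expands a known region. Both seek a single optimum.

**(ii) Contextual trade.** The closest learning result is due to Coccia, Bernasconi, and Celli [6]. They study bilateral trade with Lipschitz valuations, adversarial contexts, and one bit indicating whether both parties accepted. This corresponds to $k=1$, with a different loss. They show that the bit is as good as full feedback, up to logarithmic factors. Our algorithm borrows their idea of guessing uniformly near a previously accepted action. Hierarchical search for Lipschitz thresholds appears in [7], and linear valuations are treated in [8].

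### B. Growth Processes

The exponent $1/(m+1)$ is classical for nucleation and growth; see Dehghanpour and Schonmann [9]. Chatterjee and Dey [10] study first-passage percolation on $\mathbb Z^m$ with rates $\|x-y\|^{-\alpha}$. They find superlinear growth for $2m<\alpha<2m+1$ and linear growth beyond. Our last two phases parallel theirs, with $\alpha=\kappa+m$. Counting the long steps of a path one scale at a time comes from greedy lattice animals [11], [12] and their continuum version [13].

**Takeaway.** These growth models have fixed dynamics driven by independent randomness. The new step here is to prove such speed limits for all adaptive policies. They show that E2E feedback is polynomially worse than full feedback once $\kappa>m$, and they give the exponent of the loss.

## III. System Model

**Notation:** $\|\cdot\|$ is the maximum norm. The positive constants $c$, $C$, and $\varepsilon_0$ depend only on $m$, $K$, $D$, and $\nu$, and $c,C$ may change between lines. Throughout, $\ell\in(0,1]$ and $\varepsilon\le\varepsilon_0$.

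### A. Per-Round Provisioning Procedure

There are $D\ge2$ domains and $K\ge1$ quantities to split. As in [1], the decomposition space is the product of simplices $\mathcal X=(\Delta^{D-1})^K$, which has dimension $k=K(D-1)$. The coordinate $x_{d,i}$ is the share of quantity $i$ given to domain $d$. The request space is $\mathcal S=[0,1]^m$.

In round $t$, the controller sees $s_t$ and selects $x_t$. The request is admitted with probability $p(s_t,x_t)$. The controller observes the admission indicator and a consumption vector, which is zero after a rejection. The response law is stationary, and policies are causal and may be randomized.

Prices equal one. Each resource has capacity $2T$, and each round consumes at most one unit of it. Hence the budgets are slack.

The controller may also start with a *log* of $n$ admitted requests. Each comes with a decomposition satisfying $p>0$ and with its consumption vector. The protocol of [1] has $n=0$.

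**Assumption 1 (Arrivals).** The logged and live requests are i.i.d. uniform on $\mathcal S$.

### B. Admission Model

**Assumption 2 (Margin).** Each request $s$ has a nonempty compact *core* $G(s)\subseteq\mathcal X$ such that
$$p(s,x)=1\ \text{ if }\operatorname{dist}(x,G(s))\le\varepsilon,\qquad p(s,x)=0\ \text{ if }\operatorname{dist}(x,G(s))>2D\varepsilon .$$

**Assumption 3 (Regularity).** For $\nu\le1$, the Hausdorff distance between $G(s)$ and $G(s')$ is at most $(\|s-s'\|/\ell)^\nu$.

For $\nu>1$, the core is a single point $u(s)$. The partial derivatives of $y\mapsto u(\ell y)$ of orders $1,\dots,\lceil\nu\rceil-1$ are bounded by one. Those of the highest order are $(\nu+1-\lceil\nu\rceil)$-Hölder with constant one.

**Example 1 (Threshold instances).** Let $\nu\le1$. Domain $d$ accepts exactly when $x_{d,i}\ge v_{d,i}(s)$ for all $i$, where $v\ge0$. For instance, $v_{d,i}(s)$ may be the smallest latency share that the domain can support. Suppose that
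$$\sigma_i(s):=1-\sum_dv_{d,i}(s)\ge D\varepsilon,\qquad \|v(s)-v(s')\|\le\frac{(\|s-s'\|/\ell)^\nu}{D+1}.$$
The feasible decompositions are $v_{d,i}+\sigma_iw_{d,i}$ with $w\in\mathcal X$. Take as the core the points $v_{d,i}+\varepsilon+(\sigma_i-D\varepsilon)w_{d,i}$. Comparing points with the same $w$ verifies Assumptions 2 and 3.

**Example 2 (Product instances).** Fix a nondecreasing function $\chi$ that equals zero on $(-\infty,-2]$ and one on $[-1,\infty)$. For $u:\mathcal S\to\mathcal X$, let
$$p(s,x)=P\Big(\frac{x-u(s)}{\varepsilon}\Big),\qquad P(y):=\prod_{d,i}\chi(y_{d,i}).\tag{1}$$
Thus the domains decide independently, and a larger share never hurts a domain. Since $\sum_d(x_{d,i}-u_{d,i})=0$, Assumption 2 holds with $G(s)=\{u(s)\}$.

Logged decompositions equal $u(s)$. The consumption law may be any fixed law that depends on $u$ only through $u(s)$. In particular, an admission may reveal $u(s)$ exactly.

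## IV. Minimax Regret and Its Lower Bound

### A. Policy Evaluation Criterion

Every request can be admitted with certainty. The regret of [1] is therefore $\sum_{t\le T}(1-p(s_t,x_t))$, and its mean is the expected number of rejections. Let $\mathrm{Reg}^*_n(T)$ be the minimax value of this mean under Assumptions 1–3, with $\varepsilon$, $\nu$, and $\ell$ known.

For $0\le n\le N^m$, define
$$\theta:=\min\{1,\max\{0,\kappa-m\}\},\qquad \rho_\infty:=\max\{R,\varepsilon^{-k/(m+1)}\},$$
$$\rho_n:=\min\big\{\rho_\infty,\ N\max\{n,1\}^{-1/m}\big\},\qquad M_n:=N^m\rho_n^{\theta}+\varepsilon^{-k}\mathbf 1\{n=0\}.\tag{2}$$
Here $\rho_n\in[1,N]$ is the distance, in cells, over which admissions must spread, and $\rho_n^\theta$ is the time this takes.

**Table II. The three phases for $n=0$**

| Range | Order of $M_0$ | Limiting step |
|---|---|---|
| $\kappa<m$ | $\ell^{-m}\varepsilon^{-m/\nu}$ | Visiting each cell |
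| $m<\kappa<m+1$ | $\ell^{-m}\varepsilon^{-k}$ | One blind success per length scale |
| $\kappa>m+1$ | $\varepsilon^{-k}+\ell^{-m}\varepsilon^{-m/\nu-k/(m+1)}$ | Nucleation and growth |

### B. Lower Bound

**Theorem 1 (Lower bound for every policy).** Let $\nu>0$, $0\le n\le N^m$, and $T\ge1$. If $\kappa\ne m+1$, then
$$\mathrm{Reg}^*_n(T)\ge c\min\{T,M_n\}.$$
If $\kappa=m+1$, this holds with $M_n/\log^{m+1+2k}(1/\varepsilon)$ in place of $M_n$. Both bounds hold already for product instances, with any $\chi$ and any consumption law allowed in Example 2.

The proof is in Appendix A.

**Remark 1 (The assumptions of [1] hold).** The functions $u$ in the proof are $C^\infty$. Choose $\chi\in C^\infty$, and let an admission consume $p(s,x)u_{d,i}(s)$ of resource $(d,i)$. The mean reward, mean consumption, and success-conditioned demand are then $C^\infty$. They lie in the reproducing kernel Hilbert space of every Matérn kernel, with norms depending on $\varepsilon$ and $\ell$.

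Slater's condition holds with margin $1/(2T)$. The decomposition $x=u(s)$ satisfies the valuable-decomposition condition of [1] with $M_T=T/K$ and $a_T=1/2$, in the notation of that paper. All observations are bounded. Hence Assumptions 1–8 of [1] hold.

## V. Matching Method

### A. Nearest-Anchor Search

Let $\nu\le1$. Divide $\mathcal S$ into $\tilde N^m$ equal cubic cells, where $\tilde N=\lceil2^{1/\nu}N\rceil$. The distance between two cells is the maximum-norm distance between their integer indices. Let $\mathcal X_\varepsilon$ be a maximal $\varepsilon/2$-separated subset of $\mathcal X$.

**Algorithm 1.** Each cell containing a logged request takes one of its logged decompositions as its *anchor*. In round $t$:

1. Find the cell $Q$ containing $s_t$, and a nearest anchored cell. Let $\delta$ be their distance, with $\delta=\infty$ if there is no anchor.
2. Take the points of $\mathcal X_\varepsilon$ within $(2D+1)(\delta+1)^\nu\varepsilon$ of that anchor, or all points if $\delta=\infty$. Remove those already rejected in $Q$.
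3. Select $x_t$ uniformly from the remaining points. If it is admitted and $Q$ has no anchor, make it the anchor of $Q$.

The algorithm uses neither $T$ nor the consumption vectors.

### B. Theoretical Guarantees

**Theorem 2 (Upper bound).** Let $\nu\le1$ and $0\le n\le N^m$. Under Assumptions 1–3, Algorithm 1 has expected regret at most $CM_n$ if $\kappa\ne m$, and at most $CM_n\log(1/\varepsilon)$ if $\kappa=m$.

The proof is in Appendix B. Combining Theorems 1 and 2 gives the following rates.

**Corollary 1 (Minimax rates).** If $\nu\le1$, $\kappa\notin\{m,m+1\}$, and $0\le n\le N^m$, then $\mathrm{Reg}^*_n(T)=\Theta(\min\{T,M_n\})$. In particular, for $\nu=1$ and $k\ge m+2$,
$$M_0=\Theta\big(\varepsilon^{-k}+\ell^{-m}\varepsilon^{-m-k/(m+1)}\big),\qquad M_n=(\ell\varepsilon)^{-m}\min\Big\{\varepsilon^{-k/(m+1)},\frac{n^{-1/m}}{\ell\varepsilon}\Big\}\quad(n\ge1).$$

For smoother cores, we replace anchors by local polynomials.

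**Theorem 3 (Higher smoothness).** Let $\nu>1$ and $\kappa>m+1$. Then $\mathrm{Reg}^*_0(T)\le C(M_0+(\ell\varepsilon)^{-m})$. If also $k\ge m(m+1)(1-1/\nu)$, then $\mathrm{Reg}^*_0(T)=\Theta(\min\{T,M_0\})$.

The proof is in Appendix C.

## VI. Discussion

### A. Effects of Structure, Arrivals, and Feedback

**Proposition 1 (Three variants).** Let $\nu\le1$ and $n=0$.

*(i) Smoothness only.* The smooth instances in Remark 1 satisfy
$$|\partial_s^\alpha\partial_x^\beta p|\le C_{\alpha,\beta}\,h^{-|\alpha|}\varepsilon^{-|\beta|},\qquad \operatorname{vol}_k\{x:p(s,x)>0\}\le C\varepsilon^k.\tag{3}$$
There is another family satisfying (3), Assumption 1, and Assumptions 1–8 of [1], with $\max_xp(s,x)=1$ for every $s$. Its minimax regret is at least $c\min\{T,N^m\varepsilon^{-k}\}$.

*(ii) Arbitrary arrivals.* If Assumption 1 is replaced by an arbitrary fixed request sequence and $\kappa\neq m$, the minimax regret is $\Theta(\min\{T,N^m+\ell^{-m}\varepsilon^{-k}\})$.

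*(iii) Domain-level feedback.* If every domain's verdict is observed in every round, the minimax regret on threshold instances is $\Theta(\min\{T,N^m\})$.

The proof is in Appendix D. Part (i) limits any analysis that uses the instance only through (3), for example through the Matérn norm bound that (3) implies.

The low-latency experiments in [1] have $k=8$ and three continuous request parameters. Table III evaluates the rates at these dimensions. It is an illustration, and we do not claim that their simulator satisfies our assumptions.

**Table III. Regret for $m=3$, $k=8$, $\nu=1$, and large $T$**

| Setting | Order |
|---|---|
| Smoothness only | at least $\ell^{-3}\varepsilon^{-11}$ |
| Regular cores, arbitrary arrivals | $\ell^{-3}\varepsilon^{-8}$ |
| Regular cores, uniform arrivals | $\varepsilon^{-8}+\ell^{-3}\varepsilon^{-5}$ |
| The same, with one logged admission | $\min\{\ell^{-4}\varepsilon^{-4},\ \ell^{-3}\varepsilon^{-5}\}$ |
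| Thresholds, domain-level verdicts | $\ell^{-3}\varepsilon^{-3}$ |

In the third row, the second term dominates only when $\ell<\varepsilon$. In the fourth row, the speed limit determines the regret for every $\ell$. At $\nu=5/2$, the order of the kernel used in [1], Theorem 3 applies and gives $\varepsilon^{-8}+\ell^{-3}\varepsilon^{-16/5}$.

### B. Scope of the Results

The lower bound applies to any larger class of instances, including classes in which budgets can bind. The upper bounds require slack budgets and do not control consumption. We have not closed the logarithmic gaps at $\kappa\in\{m,m+1\}$. For $\nu>1$, we prove tightness only in the range of Theorem 3.

## VII. Conclusion

Under our assumptions, the cost of finding feasible decompositions from E2E feedback is governed by how fast admissions can spread. For Lipschitz cores and $k\ge m+2$, the factor $\varepsilon^{-k}$ per cell that generic smoothness requires can be lowered to $\varepsilon^{-k/(m+1)}$, apart from one initial search. Without a log, no policy lowers it further. On threshold instances, recording the domain-level verdicts removes the factor altogether.

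## Appendix A. Proof of Theorem 1

**Proof idea.** We make $u$ random at every scale. An admission far from all earlier admissions then requires guessing a large coefficient. Lemma 1 shows that the probability bounds for such guesses multiply, even for an adaptive policy. Lemma 2 deduces that a short path contains few of them. Tracing an admission back through its nearest predecessors produces a path that needs many.

### A. The Multiscale Prior

Let $\bar x$ be the equal split and $V=\{y:\sum_dy_{d,i}=0\text{ for all }i\}$, so that $\dim V=k$. Fix a smooth $\psi:\mathbb R^m\to[0,1]$ that is supported in $(-1,1)^m$ and equals one on $[-\frac12,\frac12]^m$. Put $r_j=2^jh$ for $j\in\mathbb Z$.

Let $J\ge0$ be an integer with $2^J\le R$, to be chosen later. For $0\le j\le J$, set
$$w_j=(1+\min\{j,J-j\})^{-2},\qquad \alpha_j=c_0w_j(r_j/\ell)^\nu=c_0w_j2^{j\nu}\varepsilon .$$
Draw the coefficients $\xi_{j,z}$ independently and uniformly from the unit ball of $V$, and define
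$$u(s)=\bar x+\sum_{j=0}^J\alpha_j\sum_{z\in\mathbb Z^m}\psi(s/r_j-z)\,\xi_{j,z}.\tag{4}$$

At most $2^m$ bumps of each level overlap. In the variable $s/\ell$, level $j$ has width $r_j/\ell\le1$ and amplitude $c_0w_j(r_j/\ell)^\nu$. Its supremum, and each derivative bound and Hölder constant in Assumption 3, are thus at most $Cc_0w_j$. Since $\sum_jw_j\le4$, we can fix $c_0$, independently of $J$, so that $\|u-\bar x\|\le1/(2D)$ and Assumption 3 holds with its constants reduced by a factor $D+1$. In particular, $u(s)\in\mathcal X$.

We use the product instance (1) with this $u$. A lower bound on the regret averaged over $u$ holds for some fixed $u$.

### B. Isolated Admissions

Let $\iota_t\in(0,\infty]$ be the distance from $s_t$ to the nearest logged or previously admitted request. It is positive almost surely. Call round $t$ *$j$-isolated* if it is admitted and $\iota_t\ge2r_j$. Define
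$$q_j=\Big(\frac{2D\varepsilon}{\alpha_j}\Big)^k=\Big(\frac{2D}{c_0}\Big)^kw_j^{-k}2^{-j\kappa}\qquad(0\le j\le J).$$
Put $q_j=1$ for $j<0$ and $q_j=q_J$ for $j>J$.

**Lemma 1 (Product bound).** For every policy, $j\in\mathbb Z$, and $t_1<\dots<t_a$,
$$\Pr(t_1,\dots,t_a\text{ are all $j$-isolated}\mid\text{all logged and live requests})\le q_j^a .$$

*Proof.* The case $j<0$ is trivial, and the case $j>J$ follows from $j=J$. Let $0\le j\le J$. Condition also on the random seeds of the policy and of the responses, so that only the coefficients remain random.

*1) One coefficient per round.* Let $z_i\in\mathbb Z^m$ be nearest to $s_{t_i}/r_j$. Put $\zeta_i=\xi_{j,z_i}$ and $B_i=\{s:\|s/r_j-z_i\|<1\}$. The coefficient $\zeta_i$ affects $u$ only on $B_i$, and it enters $u(s_{t_i})$ as the summand $\alpha_j\zeta_i$.

Every point of $B_i$ is at distance less than $2r_j$ from $s_{t_i}$. If $B_i$ contains a logged request, or some $s_{t_{i'}}$ with $i'<i$, the event in question is empty. Assume that neither happens. Then $z_1,\dots,z_a$ are distinct.

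*2) The censored run.* Run the policy again with the same seeds and one change. In round $t$, report a rejection whenever $s_t\in B_i$ for some $i$ with $t<t_i$. In all other rounds, report the true response. Let $\tilde x_t$ be the decompositions in this run, and put
$$E_i=\{\|\tilde x_{t_i}-u(s_{t_i})\|\le2D\varepsilon\}.$$
If all the $t_i$ are $j$-isolated in the true run, then that run has a rejection in every censored round. The two runs then coincide, by induction on $t$, and all the $E_i$ occur.

*3) Integration.* The log, and every uncensored response before round $t_i$, comes from a request outside $B_i\cup\dots\cup B_a$. Hence $\tilde x_{t_i}$ does not depend on $\zeta_i,\dots,\zeta_a$. Also, $u(s_{t_i})$ does not depend on $\zeta_{i+1},\dots,\zeta_a$.

It follows that $E_i$ does not depend on $\zeta_{i+1},\dots,\zeta_a$. Given all coefficients except $\zeta_i$, the event $E_i$ confines $\zeta_i$ to a ball of radius $2D\varepsilon/\alpha_j$ in $V$. This has probability at most $q_j$. Integrating over $\zeta_a,\zeta_{a-1},\dots,\zeta_1$ in this order gives $\Pr(\bigcap_iE_i)\le q_j^a$. ∎

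### C. Isolated Admissions along a Short Path

Fix a round $t$ and a length $\Lambda>0$. Let $A_j$ be the largest $a\ge0$ for which there are $j$-isolated rounds $t_1<\dots<t_a<t$ satisfying
$$\sum_{i=1}^a\|s_{t_i}-s_{t_{i+1}}\|\le\Lambda,\qquad t_{a+1}:=t.\tag{5}$$

**Lemma 2 (Path count).** Conditionally on $s_t$ and the logged requests, $\mathbb EA_j\le C(tq_j\Lambda^m)^{1/(m+1)}$.

*Proof.* We have $\int_{\mathbb R^m}e^{-\lambda\|y\|}dy=2^mm!\,\lambda^{-m}$. For a fixed tuple, apply the exponential Markov inequality with $\lambda=a/\Lambda$, and integrate over $s_{t_1},s_{t_2},\dots$ in turn. This bounds the probability of (5) by $(e\,2^mm!\,(\Lambda/a)^m)^a$.

There are at most $(et/a)^a$ tuples, and the last $a$ entries of a valid tuple form a valid tuple. Lemma 1 therefore gives
$$\Pr(A_j\ge a)\le(\mu/a)^{(m+1)a},\qquad \mu:=(e^22^mm!\,tq_j\Lambda^m)^{1/(m+1)}.$$
For $a>2\mu$, the right-hand side is at most $\mu2^{1-a}$. Summing over $a\ge1$ gives $\mathbb EA_j\le4\mu$. ∎

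### D. The Term $N^m\rho_n^\theta$

*1) Choice of scales.* Let $\rho=\rho_n$ if $\kappa>m$, and $\rho=1$ otherwise. Fix a constant integer $I_0\ge0$ with $(2D/c_0)^k2^{-I_0\kappa}\le1/4$. Take $\varepsilon_0$ small enough that $N\ge R\ge2^{I_0+4}$. Set
$$I=\max\{I_0,\lfloor\log_2\rho\rfloor-4\},\qquad J=\min\{I,\lfloor\log_2R\rfloor\},\qquad\Lambda=4r_I .$$
Then $2^I=\Theta(\rho)$, $\Lambda\le1/4$, and $q_I=q_J\le1/4$.

Since $n(\rho/N)^m\le1$, the probability that no logged request is within $\Lambda$ of $s_t$ is at least
$$(1-(2\Lambda)^m)^n\ge e^{-2n(2\Lambda)^m}\ge c.\tag{6}$$
Condition on any values of $s_t$ and the logged requests with this property. By Lemma 1, round $t$ is $I$-isolated with probability at most $1/4$.

*2) Tracing an admission back.* Suppose that round $t$ is admitted but is not $I$-isolated, so that $\iota_t<\Lambda/2$. Put $t^0=t$.

As long as $\iota_{t^0}+\dots+\iota_{t^i}\le\Lambda$, the request attaining $\iota_{t^i}$ is within $\Lambda$ of $s_t$. It is therefore not logged, and it belongs to an admitted round $t^{i+1}<t^i$. The rounds decrease, so there is a first index $a$ with $\sum_{i=0}^a\iota_{t^i}>\Lambda$. Thus
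$$\sum_{i=1}^a\min\{\iota_{t^i},\Lambda/2\}\ge\Lambda/2=2r_I .$$

For $1\le i\le a$, assign to $t^i$ the largest $j\le I$ for which it is $j$-isolated. Its summand is then at most $4r_j$. The path from $s_{t^a}$ to $s_{t^0}$ has length at most $\Lambda$. By the triangle inequality, the rounds assigned to any one $j$ satisfy (5), so there are at most $A_j$ of them. Hence $\sum_{j\le I}2^{j-I}A_j\ge1/2$.

By Markov's inequality and Lemma 2, this event has probability at most
$$C\,(t\,h^m2^{-I})^{1/(m+1)}\,\Sigma,\qquad \Sigma:=\sum_{j\le I}2^jq_j^{1/(m+1)}.$$
This is at most $1/4$ whenever
$$t\le T^*:=c\,N^m\,2^I\,\Sigma^{-(m+1)}.\tag{7}$$
Together with step 1, this shows that every round $t\le T^*$ is rejected with probability at least $c$.

*3) Evaluation of $\Sigma$.* The terms with $j<0$ sum to one.

Terms with $J<j\le I$ occur only if $\rho>R$, which requires $\kappa>m+1$. Their sum is at most $C2^IR^{-\kappa/(m+1)}=C2^I/\rho_\infty\le C$.

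With $\beta=1-\kappa/(m+1)$, the remaining terms sum to at most
$$C\sum_{j=0}^J2^{j\beta}(1+\min\{j,J-j\})^{2k/(m+1)}.$$
There are four cases.

- If $\kappa\le m$, then $I=I_0$. So $\Sigma\le C$ and $T^*\ge cN^m$.
- If $m<\kappa<m+1$, then $J=I$ and $\beta>0$. So $\Sigma\le C2^{I\beta}$ and $T^*\ge cN^m\rho^{\kappa-m}$.
- If $\kappa=m+1$, then $\Sigma\le C(1+J)^{1+2k/(m+1)}$. So $T^*\ge cN^m\rho/\log^{m+1+2k}(1/\varepsilon)$.
- If $\kappa>m+1$, then $\beta<0$. So $\Sigma\le C$ and $T^*\ge cN^m\rho$.

In each case $T^*\ge1$ for small $\varepsilon_0$, and the regret is at least $c\min\{T,T^*\}$.

### E. The Term $\varepsilon^{-k}$

The following standard argument is also used in Appendix D.

**Lemma 3 (Independent hidden points).** Let $n=0$, and let the $\xi_z$ be independent and uniform on the unit ball of $V$. Give each $z$ a region $B_z\subseteq\mathcal S$. Say that round $t$ *hits* $z$ if $s_t\in B_z$ and $\|x_t-\bar x-c_0\xi_z\|\le2D\varepsilon$. Suppose that:

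- requests are i.i.d., each region has probability at most $\lambda\le1$, and each request lies in at most $2^m$ regions;
- every admitted round hits some $z$;
- for each $z$, the feedback in rounds that do not hit $z$ follows a rule that does not involve $\xi_z$.

Then every policy has at least $c\min\{T,\varepsilon^{-k}/\lambda\}$ expected rejections.

*Proof.* Fix $z$ and the requests. Run the policy with the rule for $z$ applied in every round. Its decompositions are independent of $\xi_z$, and they agree with the true ones up to and including the first hit of $z$. So $z$ is hit by round $t$ with probability at most $(2D\varepsilon/c_0)^k\,|\{t'\le t:s_{t'}\in B_z\}|$.

Sum over the regions containing $s_t$, and average over the earlier requests. Round $t$ is admitted with probability at most $2^m(1+t\lambda)(2D\varepsilon/c_0)^k$. This is at most $1/2$ for $t\le c\varepsilon^{-k}/\lambda$. ∎

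Apply Lemma 3 with the single region $\mathcal S$ and the constant function $u=\bar x+c_0\xi$. For $n=0$, it gives the lower bound $c\min\{T,\varepsilon^{-k}\}$. Taking the larger of this bound and the bound from Sec. A-D proves Theorem 1. ∎

## Appendix B. Proof of Theorem 2

*1) Admission probability.* Suppose that the anchor $x'$ was admitted for a request $s'$ in a cell at distance $\delta$ from $Q$. Fix $s_Q\in Q$. Some point of $G(s')$ is within $2D\varepsilon$ of $x'$. Some point of $G(s_Q)$ is within $(\delta+1)^\nu\varepsilon/2$ of that point, and some $x\in\mathcal X_\varepsilon$ is within a further $\varepsilon/2$.

This $x$ lies within the search radius. Moreover, $\operatorname{dist}(x,G(s))\le\varepsilon$ for every $s\in Q$, so $x$ is never rejected in $Q$. Such a point also exists when $\delta=\infty$.

A ball of radius $a\varepsilon$ contains at most $(4a+1)^k$ points of $\mathcal X_\varepsilon$, and $|\mathcal X_\varepsilon|\le C\varepsilon^{-k}$. Given the past and the current request, the admission probability is therefore at least
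$$c\max\{(\delta+1)^{-\kappa},\ \varepsilon^k\}.\tag{8}$$

*2) Reduction to one cell.* An anchored cell has a fixed set of at most $C$ candidates, so it has at most $C$ further rejections.

Let $\tau_Q$ be the round in which $Q$ is anchored, with $\tau_Q=0$ if the log anchors it. The event $\{t\le\tau_Q\}$ is determined before round $t$. So the expected number of requests in $Q$ up to round $\tau_Q$ is $\tilde N^{-m}\mathbb E\tau_Q$. Over an unbounded horizon, the expected regret is thus at most
$$CN^m+\max_Q\mathbb E\tau_Q.\tag{9}$$

*3) Three ways to approach a cell.* Fix $Q$, and let $\delta_t$ be its distance to the nearest anchored cell after round $t$. This distance never increases. For each integer $1\le r\le\tilde N$, at least $r^m$ cells are at distance less than $r$ from $Q$. By (8), the following bounds hold for the next round.

- *Seed.* If $\delta_t\ge r$, the distance falls below $r$ with probability at least $cN^{-m}r^m\varepsilon^k$.
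- *Jump.* If $r\le\delta_t<2r$, it falls below $r$ with probability at least $cN^{-m}r^{m-\kappa}$. Indeed, all those cells are at distance less than $3r$ from an anchor.
- *Step.* If $1\le\delta_t<\infty$, it decreases with probability at least $cN^{-m}$. Indeed, a nearest anchored cell has a neighbor that is closer to $Q$.

Starting from a finite distance $\delta\ge1$, the expected time to anchor $Q$ is therefore at most
$$CN^m\min\Big\{\delta,\sum_{j\ge0:\,2^j\le\delta}2^{j(\kappa-m)}\Big\}\le CN^m\delta^\theta\qquad(\kappa\ne m).\tag{10}$$

*4) Starting distance.* A seed with $r=\lceil\rho_0\rceil$, followed by (10), gives
$$\mathbb E\tau_Q\le CN^m(\varepsilon^{-k}\rho_0^{-m}+\rho_0^\theta).$$
If $\rho_0=\rho_\infty$, then $\varepsilon^{-k}\rho_0^{-m}\le\rho_0^\theta$. Otherwise $\rho_0=N$, and the first term contributes $C\varepsilon^{-k}$. This proves $\mathbb E\tau_Q\le CM_n$ when $n=0$, and also when $\rho_n=\rho_\infty$.

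In the remaining case, $n\ge1$ and $\rho_n=Nn^{-1/m}$. We have $\Pr(\delta_0\ge r)\le\exp(-n(r/\tilde N)^m)$, so $\mathbb E\delta_0\le C\rho_n$. Jensen's inequality and (10) give $\mathbb E\tau_Q\le CN^m\rho_n^\theta$.

For $\kappa=m$, replace $\delta^\theta$ in (10) by $\log(2+\delta)$, and use $\rho_n\le R$. Substitution into (9) completes the proof. ∎

## Appendix C. Proof of Theorem 3

*1) Local polynomials.* All polynomial maps below have degree at most $\lceil\nu\rceil-1$. Let $B$ be a cube of side $r$, and let $3B$ be the concentric cube of side $3r$. By equivalence of norms, each such map $\Phi$ satisfies $\sup_{3B}\|\Phi\|\le C\sup_B\|\Phi\|$, and its Lipschitz constant on $B$ is at most $Cr^{-1}\sup_B\|\Phi\|$.

Hence there is a constant power of two $g$ with the following property. If a set $Z\subseteq B$ meets each of the $g^m$ equal subcubes of $B$, then
$$\sup_{3B}\|\Phi\|\le C\max_Z\|\Phi\|.\tag{11}$$

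Call a dyadic cube $B$ *filled* once each of these subcubes contains an admitted request. At that time, fit $\Phi_B$ by least squares to one admitted pair from each subcube.

The Taylor polynomial of $u$ at the center of $B$ has error at most $C(r/\ell)^\nu$ on $3B\cap\mathcal S$. Admitted decompositions are within $2D\varepsilon$ of $u$. So the Taylor polynomial, and hence also $\Phi_B$, has residuals at most $C(\varepsilon+(r/\ell)^\nu)$. Applying (11) to their difference gives
$$\|\Phi_B-u\|\le C(\varepsilon+(r/\ell)^\nu)\quad\text{on }3B\cap\mathcal S.\tag{12}$$

*2) The policy.* Take as cells the dyadic cubes of a side $h'\in[ch,h/2]$ for which the Taylor error on a cell is at most $\varepsilon/4$.

In a filled cell $Q$, the Taylor polynomial is within $C\varepsilon$ of $\Phi_Q$ in the supremum norm on $Q$. An $\varepsilon/4$-net of this ball of polynomials has at most $C$ members, and one of them is within $\varepsilon/2$ of $u$ on $Q$. Use the members in turn. Play a point of $\mathcal X$ nearest to the current member's value, and discard the member after a rejection. The good member is never discarded, so $Q$ has at most $C$ further rejections.

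In an unfilled cell, call a request *predicted* if it is within $\ell\varepsilon$ of an admitted request, or lies in $3B$ for a filled cube $B$ of side at most $h'$. The function $u$ is $(m/\ell)$-Lipschitz. Together with (12), this gives a known point within $C\varepsilon$ of $u(s)$ for every predicted request $s$.

For a predicted request, guess uniformly among the points of $\mathcal X_\varepsilon$ within $(C+1)\varepsilon$ of that point. This succeeds with probability at least $c$. For any other request, guess uniformly in $\mathcal X_\varepsilon$. This succeeds with probability at least $c\varepsilon^k$.

*3) Time to fill a cell.* The bound (9) holds with $\tau_Q$ now the round in which $Q$ is filled. We bound it in three stages.

First, wait for an admitted request $s'$ in a cell $Q'$ at distance less than $\lceil\rho_0\rceil$ from $Q$. The expected wait is at most $CN^m\varepsilon^{-k}\rho_0^{-m}$.

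Second, let $B_0\subset B_1\subset\dots\subseteq Q'$ be the dyadic cubes containing $s'$, starting from the largest one of side at most $\min\{\ell\varepsilon,h'\}$. Until $Q'$ is filled, all requests in $B_0$ are predicted. Once $B_i$ is filled, so are those in $B_{i+1}\subseteq3B_i$. Filling a predicted cube of side $r$ takes at most $Cr^{-m}$ rounds in expectation. Since $h\ge\ell\varepsilon$, the geometric sum shows that $Q'$ is filled within $C(\ell\varepsilon)^{-m}$ expected rounds.

Third, a cell adjacent to a filled cell is filled within $CN^m$ expected rounds. So $Q$ is reached within a further $CN^m\rho_0$ expected rounds.

As in Appendix B, the total is at most $C(M_0+(\ell\varepsilon)^{-m})$.

*4) Tightness.* We have $M_0\ge N^m\rho_\infty$. This is immediate if $\rho_\infty\le N$, and otherwise $N^m\rho_\infty\le\rho_\infty^{m+1}=\varepsilon^{-k}$. Finally, $(\ell\varepsilon)^{-m}\le N^m\rho_\infty$ holds exactly when $k\ge m(m+1)(1-1/\nu)$. Theorem 1 gives the matching lower bound. ∎

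## Appendix D. Proof of Proposition 1

*(i) Smoothness only.* For $\nu\le1$ and $|\alpha|\ge1$, (4) gives $\|\partial^\alpha u\|\le C_\alpha\varepsilon h^{-|\alpha|}$. The chain rule and Assumption 2 then give (3).

For the second family, take a smooth $\chi$ and put
$$p(s,x)=1-\prod_{z\in\mathbb Z^m}\Big(1-\psi(s/h-z)\,P\Big(\frac{x-\bar x-c_0\xi_z}{\varepsilon}\Big)\Big).$$
Let an admission consume $p(s,x)/D$ of each resource $(d,i)$. At most $2^m$ factors are nontrivial at any $s$, so (3) holds. If $z$ is nearest to $s/h$, then $x=\bar x+c_0\xi_z$ has $p(s,x)=1$. The assumptions of [1] follow as in Remark 1.

Lemma 3 applies with $B_z=\{s\in\mathcal S:\|s/h-z\|<1\}$ and $\lambda=(2h)^m$, because factor $z$ equals one in every round that does not hit $z$.

*(ii) Arbitrary arrivals.* The upper bound uses Algorithm 1 and a count by scales like that in [6]. Rounds with $\delta=0$ cause at most $CN^m$ rejections. Assign every other round to the class $j=\lfloor\log_2\min\{\delta,R\}\rfloor$.

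The admitted rounds of class $j$ lie in cells at mutual distance at least $2^j$, so there are at most $C(N/2^j)^m$ of them. By (8), each round of this class is admitted with probability at least $c2^{-j\kappa}$. The expected size of the class is thus at most $CN^m2^{j(\kappa-m)}$. For $\kappa\ne m$, the sum over classes is at most
$$CN^m(1+R^{\kappa-m})=C(N^m+\ell^{-m}\varepsilon^{-k}).$$

For $\kappa<m$, Theorem 1 gives the lower bound. For $\kappa>m$, draw the requests uniformly from $\ell\mathbb Z^m\cap\mathcal S$, and use the product instance with $u(s)=\bar x+c_0\sum_z\psi(s/\ell-z)\xi_z$. Lemma 3 applies with the regions $\{\ell z\}$ and $\lambda=\ell^m$.

*(iii) Domain-level feedback.* The upper bound is a hierarchical search like that in [7]. To test whether $v_{d,i}(s_t)\le y$, give domain $d$ the share $y$ of quantity $i$ and all of every other quantity, and read its verdict.

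On a dyadic cube of depth $j$, each threshold oscillates by at most $\omega_j=(2^{-j}/\ell)^\nu$. Call the cube *finished* once each threshold on it is known to lie in an interval of length at most $3\omega_j$. The root is finished with the interval $[0,1]$. Use each request for a test in the largest unfinished cube containing it, down to the first depth at which $3\omega_j\le\varepsilon$.

A cube of depth $j$ inherits intervals of length at most $6\omega_j$. Three bisection tests per threshold produce $[y_-,y_+]$ of length at most $\omega_j$, with $y_-\le\sup v_{d,i}$ and $y_+\ge\inf v_{d,i}$ over the cube. The interval $[y_--\omega_j,\,y_++\omega_j]\cap[0,1]$ then contains the threshold throughout the cube.

There are at most $CN^m$ cubes, and hence at most $CN^m$ tests. In a finished cube of the last depth, the upper endpoints for each $i$ sum to at most $\sum_dv_{d,i}(s)+D\varepsilon\le1$. A decomposition that dominates them therefore exists, and it is always admitted.

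For the lower bound, use (4) with $I=J=I_0$ and $\chi=\mathbf 1_{[-1,\infty)}$. This is a threshold instance with $v=u-\varepsilon$. Reveal $u(s_t)$ after every round, which determines all the verdicts. For $t\le N^m$, regard the first $t-1$ requests as a log. By (6), with probability at least $c$ none of them is within $\Lambda=4r_{I_0}$ of $s_t$. In that case, Lemma 1 bounds the admission probability by $1/4$. The regret is therefore at least $c\min\{T,N^m\}$. ∎
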